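# Combining Selection Criteria in the Test-Negative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-negative studies often report vaccine effectiveness under several selection criteria, and similar estimates are read as evidence against unmeasured confounding. We ask what the resulting tables imply jointly. Suppose that there are $K$ criteria, $L$ exposure levels, and an unmeasured confounder with $m$ levels across which the causal odds ratios are constant. We show that these odds ratios are generically identified if and only if $L>m$ and either $m\le K$ or $(L-m)(2K-m)\ge L$. Thus, given enough exposure levels, $K$ criteria can remove an arbitrarily strong confounder with up to $2K-2$ levels, without separately measured negative controls. The information comes from differences between the tables: identical tables say no more than one of them. We then allow effect heterogeneity. For a binary confounder and three exposure levels, we obtain explicit sharp bounds that require only a limit on heterogeneity and that shrink to a point under homogeneity. Finally, we show that identification is stable when a small fraction of the sample has additional confounder values.

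## 1. Introduction

A test-negative design compares the vaccination histories of patients who test positive for an infection with those of patients who test negative (Jackson and Nelson 2013). Because all these patients sought care, the design is expected to reduce confounding by health-care-seeking behavior. It is unlikely to eliminate that confounding.

Kundu et al. (2024) derived sharp bounds on the causal odds ratio in an imperfect design. Their three sensitivity parameters limit the fraction $\delta$ of patients outside the targeted confounder level, the strength $\Gamma$ of the confounder, and the heterogeneity $\xi$ of the effect. They observed that $\xi=1$ does not give identification, and that $\xi$ has no influence on the bounds unless $\Gamma$ is finite. In their application, they analyzed two selection criteria separately and took the similarity of the results as additional evidence. This raises the question studied here: what do several selection criteria jointly reveal about the causal odds ratio?

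Each criterion mixes the same hidden strata in its own proportions, so the tables constrain one another. We first determine exactly when these constraints generically identify a homogeneous effect. In the simplest case, two criteria and a third exposure level, such as partial vaccination, remove a binary confounder by an explicit formula. We then derive sharp bounds for that case under heterogeneity. Unlike the bounds from one table, they are informative with neither $\delta$ nor $\Gamma$ restricted.

The idea that comparison groups help only if they differ in the hidden covariate is developed in Rosenbaum (1987). The closest identification results are those of Li et al. (2022, 2024), who recover a homogeneous odds ratio in test-negative studies from two proxies. Their completeness conditions, like those of Miao et al. (2018), require proxies with at least as many categories as the confounder. Our criterion index plays the role of their outcome proxy. We need neither the second proxy nor completeness. In exchange, we need more exposure levels than confounder levels, whereas they allow a binary exposure and a continuous confounder. Other approaches use an identified exposure–confounder model (Miao et al. 2020) or a known proxy error mechanism (Vollmer et al. 2026). Our model is also a relative of the latent class models with direct effects in Hagenaars (1988). Its algebra is shared with sensor calibration and computer vision, where several special cases are classical; Section 3.3 gives the precise relation.

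Section 2 sets up the problem. Section 3 treats identification, and Section 4 treats sensitivity analysis. Section 5 gives a numerical illustration, and Section 6 concludes. Short proofs follow their statements, and the others are in the supplementary material.

## 2. Framework, notation, and assumptions

### 2.1. Exposure, outcome, and selection criteria

Let $Z\in\{0,\dots,L-1\}$ be the exposure, with $L\ge2$. Let $Y=1$ denote illness with the infection of interest and $Y=0$ illness without it. The outcome may have further values, which never lead to inclusion. Let $Y(z)$ be the potential outcomes, with $Y=Y(Z)$, and let $U$ be the unmeasured confounder. Everything is conditional on observed covariates. The causal odds ratios are
$$
\mathrm{COR}_u(z,z')=\frac{\mathbb P(Y(z)=1\mid U=u)/\mathbb P(Y(z)=0\mid U=u)}{\mathbb P(Y(z')=1\mid U=u)/\mathbb P(Y(z')=0\mid U=u)}.
$$
As in Kundu et al. (2024), the target level is $U=0$.

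For $k=1,\dots,K$, let $T_k$ indicate inclusion under the $k$th criterion, for example testing at a pharmacy or at a clinic. The observed tables form two $L\times K$ matrices,
$$
A_{zk}=\mathbb P(Z=z,Y=0\mid T_k=1),\qquad B_{zk}=\mathbb P(Z=z,Y=1\mid T_k=1).
$$
Throughout, "positive" and "nonnegative" refer to all entries of a vector or matrix.

**Assumption 1.** (i) $Z\perp Y(z)\mid U$ for all $z$. (ii) $Z\perp T_k\mid Y,U$ for all $k$. (iii) $A$ and $B$ are positive, and $\mathbb P(Z=z,Y=y\mid U)>0$ for all $z$ and $y=0,1$.

**Assumption 2.** $U$ takes at most $m$ values.

**Assumption 3.** For a given $\xi\in[1,\infty)$, we have $1/\xi\le \mathrm{COR}_u(z,z')/\mathrm{COR}_0(z,z')\le\xi$ for all $u,z,z'$.

Assumption 1 imposes the basic assumption of Kundu et al. (2024) on each criterion. For binary $U$, Assumption 3 imposes their heterogeneity constraint on each pair of exposure levels.

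Patients usually choose where to be tested before knowing the result. We therefore also consider the following optional restriction.

**Assumption 4.** $\mathbb P(T_k=1\mid Y=1,U)=\mathbb P(T_k=1\mid Y=0,U)$ for all $k$.

**Remark 1.** All criteria must refer to the same population and the same outcome. Assumption 1(ii) can fail for hospital admission versus emergency care if vaccination reduces severity given $Y$. Kundu et al. (2024) let the outcome definition vary with the criterion, so our results would apply to their data only under an additional assumption.

### 2.2. A matrix representation

**Lemma 1.** Under Assumptions 1 and 2, there are positive $L\times m$ matrices $E,F$ and nonnegative $m\times K$ matrices $G,H$ such that
$$
A=EG,\qquad B=FH,\qquad \mathrm{COR}_u(z,z')=\frac{F_{zu}/E_{zu}}{F_{z'u}/E_{z'u}}. \tag{1}
$$
Conversely, take any such matrices with $EG$ and $FH$ positive. Some population satisfying Assumptions 1 and 2 has the odds ratios in (1), and has $k$th table proportional to the $k$th columns of $(EG,FH)$. In both directions, Assumption 4 corresponds to $G=H$.

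*Proof.* By splitting values of $U$ into identical copies, we may assume that there are exactly $m$. Put
$$
E_{zu}=\mathbb P(Z=z,Y=0,U=u),\qquad G_{uk}=\frac{\mathbb P(T_k=1\mid Y=0,U=u)}{\mathbb P(T_k=1)},
$$
and define $F,H$ likewise with $Y=1$. Assumption 1(ii) gives the factorizations, and Assumption 1(i) gives the odds ratios.

For the converse, let $\mathbb P(Z=z,U=u)\propto E_{zu}+F_{zu}$. Given $U=u$, draw the binary $Y(z)$ independently of $Z$, with odds $F_{zu}/E_{zu}$. Finally, set $T_k=1$ with probability $\varepsilon G_{uk}$ if $Y=0$ and $\varepsilon H_{uk}$ if $Y=1$, for a small $\varepsilon>0$. ∎

We call Assumptions 1–3 with $\xi=1$ the *homogeneous model*, and write $\theta_z=\mathrm{COR}_0(z,0)$. In this model $F_{zu}=\theta_z\rho_uE_{zu}$, where $\rho_u$ is the baseline odds. Absorbing $\rho$ into $H$ gives
$$
A=EG,\qquad B=\operatorname{diag}(\theta)EH. \tag{2}
$$
Assumption 4 now reads $H=\operatorname{diag}(\rho)G$. The normalization of the tables is immaterial, because it can be absorbed into the columns of $G$ and $H$.

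We say that $\theta$ is *identified* at a parameter $(\theta,E,G,H)$ if all populations in the model with the same tables have the same $\theta$. It is *generically identified* if this holds for Lebesgue-almost every positive parameter with $\theta_0=1$. Under Assumption 4, the parameter is $(\theta,E,G,\rho)$.

We first record what cannot be learned.

**Proposition 1.**

(i) If $m\ge\min\{L,2K\}$, or if $m\ge2$ and the $K$ tables are identical, then every positive $\theta$ with $\theta_0=1$ is compatible with the tables in the homogeneous model.

(ii) Suppose that $\theta$ is compatible with the tables using $m$ confounder levels. Then any one $\theta_z$, $z\ne0$, can be changed to an arbitrary positive value using $m+1$ levels.

By (i), no number of criteria protects a binary exposure from a binary confounder of unrestricted strength, however closely the odds ratios agree. By (ii), some restriction on additional levels is necessary. Section 4.2 limits their probability instead of excluding them.

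## 3. Identification under a homogeneous effect

### 3.1. At least as many criteria as confounder levels

Suppose that $K\ge m$ and $L>m$. For two exposure levels $z,z'$, choose a list $S$ of $m-1$ other levels, and choose $m$ criteria. Let $a_z$ and $b_z$ be the determinants of the submatrices of $A$ and $B$ with rows $(z,S)$ and the chosen columns. Define the *determinantal odds ratio*
$$
\mathrm{DOR}(z,z')=\frac{b_z\,a_{z'}}{a_z\,b_{z'}}. \tag{3}
$$
When $m=1$, this is the ordinary odds ratio.

**Theorem 1.** In the homogeneous model, if $a_zb_{z'}\ne0$, then $\mathrm{COR}_0(z,z')=\mathrm{DOR}(z,z')$.

*Proof.* Let $G_*$ and $H_*$ consist of the chosen columns. By (2),
$$
a_z=\det E_{(z,S)}\det G_*,\qquad b_z=\theta_z\Big(\prod_{i\in S}\theta_i\Big)\det E_{(z,S)}\det H_*.
$$
Substitution in (3) leaves $\theta_z/\theta_{z'}$. ∎

This determines the evidential value of agreement. Suppose that all criteria give the same odds ratio $\omega_z$ for level $z$ against level $0$, for every $z$. Then $B$ equals $\operatorname{diag}(\omega)A$ up to column scaling, so $\mathrm{DOR}(z,0)=\omega_z$. The common odds ratio is therefore causal in the homogeneous model, provided that $a_za_0\ne0$. This proviso requires $m$ linearly independent exposure distributions among test-negative patients. Thus, agreement is informative when it occurs between tables that otherwise differ.

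Agreement never identifies $\theta$ when $m>K$. Indeed, agreeing tables satisfy (2) with $E=A$, so Proposition 1(ii) applies with $K$ levels.

### 3.2. The exact threshold

Tables whose odds ratios disagree can identify the effect even when the confounder has more levels than there are criteria.

**Theorem 2.** In the homogeneous model, with or without Assumption 4, $\theta$ is generically identified if and only if
$$
L>m\quad\text{and}\quad\big[\,m\le K\ \text{ or }\ (L-m)(2K-m)\ge L\,\big]. \tag{4}
$$
When (4) holds, there are rational functions $R_1,\dots,R_{L-1}$ such that $R_z(A,B)=\theta_z$ whenever (2) holds and the denominator of $R_z$ is nonzero. The denominators are nonzero for almost every parameter.

Table 1 gives the smallest sufficient number of exposure levels. The largest $m$ that $K\ge2$ criteria can handle is $2K-2$. Assumption 4 does not change the threshold.

**Table 1.** Smallest $L$ giving generic identification. A dash means that no $L$ suffices.

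| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m=7$ | $m=8$ |
|---|---|---|---|---|---|---|---|
| $K=1$ | – | – | – | – | – | – | – |
| $K=2$ | 3 | – | – | – | – | – | – |
| $K=3$ | 3 | 4 | 8 | – | – | – | – |
| $K=4$ | 3 | 4 | 5 | 8 | 12 | – | – |
| $K=5$ | 3 | 4 | 5 | 6 | 8 | 11 | 16 |

To interpret (4), take $K<m<\min\{L,2K\}$. By (2), the matrix $[A,\operatorname{diag}(\theta)^{-1}B]$ has rank at most $m$. This imposes $(L-m)(2K-m)$ conditions on $L-1$ unknowns. Theorem 2 says that one spare condition suffices for global uniqueness. With no spare condition, the proof shows that the solution is generically isolated, but that a second valid population exists on a set of positive measure.

Sufficiency rests on the following observation. Let $\mathcal V$ be the set of pairs of the form (2), with $\theta$ any positive vector and $E,G,H$ any real matrices. For a polynomial $f(A,B)$, define
$$
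f^A_{zz'}=\sum_kA_{z'k}\frac{\partial f}{\partial A_{zk}},\qquad f^B_{zz'}=\sum_kB_{z'k}\frac{\partial f}{\partial B_{zk}}.
$$

**Proposition 2.** If $f$ vanishes on $\mathcal V$, then every representation (2) of $(A,B)$ satisfies
$$
\theta_{z'}f^A_{zz'}(A,B)+\theta_zf^B_{zz'}(A,B)=0.
$$

*Proof.* Add $\varepsilon$ times row $z'$ of $E$ to row $z$. This adds $\varepsilon A_{z'k}$ to $A_{zk}$ and $\varepsilon(\theta_z/\theta_{z'})B_{z'k}$ to $B_{zk}$. The new pair lies in $\mathcal V$, so the derivative of $f$ at $\varepsilon=0$ is zero. ∎

The causal odds ratio can therefore be read from the gradient of a testable constraint, as $-f^A_{zz'}/f^B_{zz'}$. The supplementary material shows that a spare condition yields a constraint for which this denominator is generically nonzero.

### 3.3. Comparison with calibration and reconstruction problems

If the column space of $E$ is known, recovering $\theta$ from $B$ is the blind calibration problem of Balzano and Nowak (2007). Its generic threshold was found by Li, Lee and Bresler (2016). Theorem 1 uses the same subspace idea, with test-negative patients supplying the subspace. When $K<m$, they supply only part of it, and the problem becomes nonlinear.

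Equation (2) also describes two-view projective reconstruction. The rows of $E$ are points in a projective space of dimension $m-1$, and $G,H$ are two cameras. The $\theta_z$ are ratios of the projective depths of Sturm and Triggs (1996). For $(K,m)=(3,4)$, the threshold is the classical fact that eight point pairs determine a scene, whereas seven may not (Hartley and Zisserman 2004). Hartley and Schaffalitzky (2009) and Nasihatkon et al. (2014) study uniqueness in arbitrary dimensions given sufficiently many points. Theorem 2 gives the exact number for all $K$ and $m$, and shows that neither positivity nor Assumption 4 lowers it. The use of a normal vector to prove global uniqueness is borrowed from Connelly's (2005) work on rigidity.

## 4. Sensitivity analysis

### 4.1. Sharp bounds with a binary unmeasured confounder

Let $m=2$, $L=3$ and $K\ge2$, and suppose that $A$ and $B$ have rank two. If no two rows of $A$ are proportional, exactly one row is a positive combination of the other two. Under homogeneity, the same row has this property in $B$. We consider any tables with this pattern and label that row $1$:
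$$
A_{1k}=\alpha_0A_{0k}+\alpha_2A_{2k},\qquad B_{1k}=\beta_0B_{0k}+\beta_2B_{2k}\qquad(1\le k\le K), \tag{5}
$$
with $\alpha_0,\alpha_2,\beta_0,\beta_2>0$. Apart from the case of proportional rows, (5) covers all rank-two tables that do not refute homogeneity.

Let $p>q$ be the largest and smallest values over $k$ of $\alpha_2A_{2k}/(\alpha_0A_{0k})$. Define $p'>q'$ likewise from $\beta_2B_{2k}/(\beta_0B_{0k})$. For $\mu\ge1$, put
$$
g(\mu,x)=\frac{1+\mu x}{1+x},\qquad \varphi(\mu)=g\big(\mu,\max\{p,p'/\mu\}\big),\qquad \psi(\mu)=g\big(\mu,\min\{q,q'/\mu\}\big).
$$
Let $\lambda$ be the largest solution in $[1,\infty)$ of
$$
\varphi(\lambda)=\xi\,\psi(\lambda). \tag{6}
$$
Define $\tilde\varphi,\tilde\psi,\tilde\lambda$ in the same way after exchanging $(p,q)$ with $(p',q')$.

**Theorem 3.** In this setting, under Assumptions 1–3,
$$
\frac1{\tilde\lambda}\le\frac{\mathrm{COR}_0(2,0)}{\mathrm{DOR}(2,0)}\le\lambda,
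$$
$$
\frac1{\tilde\varphi(\tilde\lambda)}\le\frac{\mathrm{COR}_0(1,0)}{\mathrm{DOR}(1,0)}\le\varphi(\lambda),\qquad
\frac{\tilde\psi(\tilde\lambda)}{\tilde\lambda}\le\frac{\mathrm{COR}_0(2,1)}{\mathrm{DOR}(2,1)}\le\frac{\lambda}{\psi(\lambda)}.
$$
Each bound is attained by a population that satisfies Assumptions 1–3 and reproduces all $K$ tables.

Equation (6) is at most quadratic on each of at most three intervals, so no numerical optimization is needed. The bounds are positive and finite for every $\xi$, and they coincide at $\xi=1$. By Proposition 1(i), any one of the tables would give $(0,\infty)$ under the same assumptions.

### 4.2. A general unmeasured confounder

We now drop Assumptions 2 and 3 and allow $U$ to have any range.

**Assumption 5.** There is a set $\mathcal U_0$ of at most $m$ atoms of $U$, including $0$, such that $\mathbb P(U\notin\mathcal U_0\mid T_k=1)\le\delta$ for all $k$. The inequalities in Assumption 3 hold for $u\in\mathcal U_0$.

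For $m=1$, this is the partial-control assumption of Kundu et al. (2024). For larger $m$, only patients outside the $m$ main strata count toward $\delta$.

**Theorem 4.** Suppose that (4) holds. Let $(A^\circ,B^\circ)$ be tables at which $R_z$ has a nonzero denominator and a positive value. There are constants $\varepsilon,M>0$ with the following property. If a population satisfies Assumptions 1 and 5 with $\delta+\log\xi\le\varepsilon$, and its tables are entrywise within $\varepsilon$ of $(A^\circ,B^\circ)$, then
$$
|\log\mathrm{COR}_0(z,0)-\log R_z(A,B)|\le M(\delta+\log\xi).
$$

Theorem 4 is a local statement and does not give sharp constants.

**Remark 2.** At such tables, $R_z$ evaluated at multinomial sample proportions is asymptotically normal by the delta method. Its variance, like $M$, can be large when the tables are nearly alike. Criteria should therefore be chosen to attract different kinds of patients.

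## 5. Illustration

Consider a hypothetical vaccine with no effect, and let $Z$ count doses. Let the columns of $E$ be proportional to $(1,2,4)^\top$ and $(4,2,1)^\top$, with a common constant, and let $\rho=(1,4)$. For both outcomes, let the inclusion probabilities at $U=0,1$ be in the ratio $4:1$ under the first criterion and $1:1$ under the second. Table 2 shows the result.

**Table 2.** Cell probabilities, up to a constant for each criterion.

| Criterion | Outcome | $Z=0$ | $Z=1$ | $Z=2$ |
|---|---|---|---|---|
| 1 | $Y=0$ | 8 | 10 | 17 |
| 1 | $Y=1$ | 20 | 16 | 20 |
| 2 | $Y=0$ | 5 | 4 | 5 |
| 2 | $Y=1$ | 17 | 10 | 8 |

Both criteria give a two-dose odds ratio of exactly $8/17$, an apparent effectiveness of 53%. The one-dose odds ratios are $0.64$ and $0.74$. Separate analyses would thus report a replicated effect with a dose response. In contrast, (3) with $S=(1)$ gives
$$
\mathrm{DOR}(2,0)=\frac{72\cdot(-18)}{18\cdot(-72)}=1,
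$$
which is the true value.

Here all coefficients in (5) equal $2/5$, and $(p,q,p',q')=(17/8,1,1,8/17)$. The sharp bounds on $\mathrm{COR}_0(2,0)$ are approximately $[0.86,1.13]$ at $\xi=1.05$ and $[0.72,1.26]$ at $\xi=1.1$. The lower bound reaches $8/17$ at $\xi=625/544\approx1.15$. Moderate heterogeneity can therefore undo the correction, and the bounds should accompany the point value.

## 6. Conclusion

Several selection criteria can identify a homogeneous causal odds ratio about which each criterion alone is uninformative. Condition (4) states exactly when this happens generically. The information comes from variation between the tables together with a multi-level exposure, and Theorem 3 measures how much of it survives heterogeneity in the simplest case. We have not obtained sharp heterogeneity bounds for larger $m$ or $L$, or for tables violating (5). The exact threshold when more than two outcome categories are used jointly is also left open.

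---

# Supplementary Material

We write $\operatorname{col}$ for column space, $C^+$ for the pseudoinverse of $C$, $\circ$ for the entrywise product, and $\mathbf 1$ for a vector of ones. Powers of vectors are entrywise, with $s^0=\mathbf 1$.

## A1. Two lemmas on positive factorizations

Call a positive triple $(E,G,H)$ *regular* if $E$, $G$, $H$ and $[G,H]$ have full rank. Under Assumption 4, we also require distinct entries in $\rho$.

Almost every triple is regular in either model, since each rank condition is the nonvanishing of a nonzero polynomial. For $[G,\operatorname{diag}(\rho)G]$, this follows by taking the columns of $G$ to be $\rho^0,\rho^2,\dots,\rho^{2K-2}$, which gives a Vandermonde matrix up to column order.

**Lemma A1.** Let $(E,G,H)$ be regular, and put $C=[G,H]$.

(i) Every matrix $N$ of rank at most $m$ sufficiently close to $EC$ equals $E'[G',H']$ for some positive $E',G',H'$.

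(ii) If the triple satisfies Assumption 4 and $K\le m$, we can also arrange that $H'=\operatorname{diag}(\rho')G'$ with $\rho'$ positive.

*Proof.* We construct $N=E'C'$ with $(E',C')\to(E,C)$ as $N\to EC$, which gives positivity.

- If $L\le m$, take $E'=E$ and $C'=C+E^+(N-EC)$.
- If $2K\le m$, take $C'=C$ and $E'=E+(N-EC)C^+$.
- Otherwise, take $E'=NC^+$, which is close to $E$ and so has rank $m$. Its column space is contained in that of $N$, and hence equals it. Take $C'=E'^+N$.

For (ii), put $\Omega=\operatorname{diag}(\rho)+\{H'-\operatorname{diag}(\rho)G'\}G'^+$. Since $G'$ has rank $K$, we have $H'=\Omega G'$. The matrix $\Omega$ is close to a diagonal matrix with distinct positive entries. Hence $\Omega=J\operatorname{diag}(\rho')J^{-1}$ with $J$ real and close to the identity, and $\rho'$ positive. Replace $(E',G',H')$ by $(E'J,J^{-1}G',J^{-1}H')$. ∎

**Lemma A2.** Let $K<m<\min\{L,2K\}$. Let $\mathcal A,\mathcal B\subset\mathbb R^L$ be subspaces of dimension $K$, with $\dim(\mathcal A+\mathcal B)=m$ and $\mathbf 1\in\mathcal A\cap\mathcal B$. Then some regular triple satisfying Assumption 4 has $\operatorname{col}(EG)=\mathcal A$ and $\operatorname{col}(EH)=\mathcal B$.

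*Proof.* Take $G$ and $H=\operatorname{diag}(\rho)G$ from any regular triple. Their column spaces meet in dimension $2K-m>0$, as do $\mathcal A$ and $\mathcal B$. Choose a nonzero $v\in\operatorname{col}G\cap\operatorname{col}H$. By extending bases, we obtain an injective linear map $E_0$ that sends $v$ to $\mathbf 1$, $\operatorname{col}G$ onto $\mathcal A$, and $\operatorname{col}H$ onto $\mathcal B$. For large $\tau$,
$$
E=E_0(I+\tau v\mathbf 1^\top)=E_0+\tau\mathbf 1\mathbf 1^\top
$$
is positive. The factor $I+\tau v\mathbf 1^\top$ is then invertible, and it preserves every subspace containing $v$. ∎

## A2. Proof of Proposition 1

By Lemma 1, $\theta$ is compatible with the tables if the columns of $N=[A,\operatorname{diag}(\theta)^{-1}B]$ lie in a cone generated by at most $m$ positive vectors.

(i) If $m\ge2K$, use the columns of $N$ as generators. If the tables are identical, there are at most two distinct columns. If $m\ge L$, use the columns of $I+\varepsilon\mathbf 1\mathbf 1^\top$ for small $\varepsilon>0$.

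(ii) Start from (2), and divide $\theta_z$ by $\tau>0$. This multiplies row $z$ of the second block of $N$ by $\tau$. Let $\bar E$ be $E$ with row $z$ multiplied by $\min\{1,\tau\}$, and let $e_z$ be the corresponding coordinate vector. Every column of the new $N$ has the form $\bar Ex+ce_z$, with $x$ nonnegative and nonzero, and $c\ge0$.

It remains to replace $e_z$ by a positive generator. Put $\sigma=\bar E\mathbf 1$ and $E'=\bar E-\gamma\sigma\mathbf 1^\top$, where $\gamma\in(0,1/m)$ is small enough that $E'$ is positive. Then $\sigma=E'\mathbf 1/(1-m\gamma)$, and
$$
\bar Ex+ce_z=E'x+(\gamma\mathbf 1^\top x-c\varepsilon)\sigma+c(e_z+\varepsilon\sigma).
$$
For small $\varepsilon>0$, the coefficient of $\sigma$ is nonnegative for every column. The $m$ columns of $E'$ and the vector $e_z+\varepsilon\sigma$ are the required generators. ∎

## A3. Proof of Theorem 2

Write $d=2K-m$ and $r=L-m$.

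### A3.1. Sufficiency

If $m\le K$ and $L>m$, take $R_z=\mathrm{DOR}(z,0)$. The factorizations in the proof of Theorem 1 show that its denominator is nonzero almost everywhere in either model.

Now let $K<m<L$ and $dr\ge L$. The $L\times2K$ matrices of rank at most $m$ form a variety of dimension $2KL-dr$. Only the $L-1$ ratios of the entries of $\theta$ matter, because a common factor can be absorbed into $H$. The Zariski closure of $\mathcal V$ therefore has dimension at most
$$
2KL-dr+L-1<2KL.
$$
Hence some nonzero polynomial vanishes on $\mathcal V$. Choose one, $f$, of least degree.

The set $\mathcal V$ is invariant under rescaling any column of $A$ or $B$. Replacing $f$ by one of its components, we may therefore assume that it is homogeneous in each column. Then $f^A_{zz'}$ and $f^B_{zz'}$ have the same column degrees as $f$, so normalizing the tables affects neither their ratio nor their vanishing.

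We claim that some $f^B_{zz'}$ with $z\ne z'$ is not identically zero on $\mathcal V$. Suppose otherwise. Varying $\theta_z$ shows that $f^B_{zz}$ also vanishes on $\mathcal V$. By Proposition 2, so do all the $f^A_{zz'}$. Thus, on $\mathcal V$,
$$
\sum_kA_{z'k}\frac{\partial f}{\partial A_{zk}}=\sum_kB_{z'k}\frac{\partial f}{\partial B_{zk}}=0\qquad\text{for all }z,z'.
$$
On a dense set of parameters, $A$ and $B$ have column rank $K$, and these equations force all first derivatives of $f$ to be zero. By continuity, the derivatives vanish on all of $\mathcal V$. They have smaller degree than $f$, so they are zero polynomials. Then $f$ is a nonzero constant, a contradiction.

The set $\mathcal V$ is also invariant under simultaneous permutations of the rows of $A$ and $B$. For each $z\ne0$, we can therefore choose $f$ so that $f^B_{z0}$ is not identically zero on $\mathcal V$. Put $R_z=-f^A_{z0}/f^B_{z0}$. Its denominator
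$$
f^B_{z0}\big(EG,\operatorname{diag}(\theta)EH\big) \tag{A1}
$$
is a nonzero polynomial in the parameter, and so is nonzero almost everywhere. Wherever it is nonzero, Proposition 2 gives $\theta_z=R_z(A,B)$ for *every* representation of the tables with $\theta_0=1$. This proves generic identification.

Finally, suppose that (A1) vanished identically under Assumption 4. It depends on $(E,G,H)$ only through $(EG,EH)$. By Lemma A1(ii), it would then vanish for all $\theta$ and all triples near a regular triple satisfying Assumption 4. It would thus be the zero polynomial, which it is not. The conclusion therefore also holds under Assumption 4.

### A3.2. Necessity

It is enough to find, on a set of triples of positive measure, a positive nonconstant vector $t$ such that
$$
[EG,\operatorname{diag}(t)EH]=E'[G',H'] \tag{A2}
$$
with positive factors, satisfying Assumption 4 when it is imposed. Indeed, $\theta'_z=\theta_zt_0/t_z$ then gives the same tables as $\theta$.

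**Step 1: the case $m\ge\min\{L,2K\}$.** Every $L\times 2K$ matrix has rank at most $m$. At a regular triple, Lemma A1 gives (A2) for every $t$ near $\mathbf 1$. The only case not covered is Assumption 4 with $L\le m<K$. There,
$$
\operatorname{diag}(t)EH=E\Omega G,\qquad \Omega=\big[I+E^+\{\operatorname{diag}(t)-I\}E\big]\operatorname{diag}(\rho),
$$
and we diagonalize $\Omega$ as in the proof of Lemma A1(ii).

From now on, $K<m<\min\{L,2K\}$ and $dr\le L-1$. Put $n=m-K\ge1$, so that $m=d+2n$.

**Step 2: local equations.** At a regular triple, let
$$
\mathcal A=\operatorname{col}(EG),\quad \mathcal B=\operatorname{col}(EH),\quad D=\mathcal A\cap\mathcal B,\quad V=\mathcal A+\mathcal B.
$$
Then $\dim D=d$ and $\dim V=m$. Choose basis matrices $X$ of $D$, $[X,\tilde X]$ of $\mathcal B$, $W$ of $V^\perp$, and $[W,\tilde W]$ of $\mathcal A^\perp$. The matrix $[W,\tilde W]^\top[X,\tilde X]$ has rank $n$, and its only nonzero block is $\tilde W^\top\tilde X$. We may thus take $\tilde W^\top\tilde X=I_n$.

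Let $t=\mathbf 1+h$ with $h\in\mathcal H=\{h\in\mathbb R^L:h_0=0\}$, and write $\Delta_h=\operatorname{diag}(h)$. The left side of (A2) has rank
$$
K+\operatorname{rank}\begin{pmatrix}W^\top\Delta_hX&W^\top\Delta_h\tilde X\\ \tilde W^\top\Delta_hX&I_n+\tilde W^\top\Delta_h\tilde X\end{pmatrix}.
$$
For small $h$, this is at most $m$ exactly when the Schur complement
$$
\Phi(h)=W^\top\Delta_hX-W^\top\Delta_h\tilde X\big(I_n+\tilde W^\top\Delta_h\tilde X\big)^{-1}\tilde W^\top\Delta_hX
$$
is zero. The map $\Phi$ takes a neighborhood of $0$ in $\mathcal H$, of dimension $L-1$, into $\mathbb R^{r\times d}$. With $\Lambda h=W^\top\Delta_hX$ and $\Pi=\tilde X\tilde W^\top$,
$$
\Phi(h)=\Lambda h-W^\top\Delta_h\Pi\Delta_hX+O(\|h\|^3). \tag{A3}
$$
The map $\Pi$ vanishes on $\mathcal A$, has range in $V$, and satisfies $\Pi y-y\in D$ for $y\in\mathcal B$.

**Step 3: $\Lambda$ is generically onto.** We use a Vandermonde construction, similar to the Fourier construction of Li, Lee and Bresler (2016). Let $s=(0,1,\dots,L-1)^\top$ and $c_z=\prod_{z'\ne z}(z-z')^{-1}$. The vectors $s^0,\dots,s^{L-1}$ are linearly independent. Comparing leading coefficients in Lagrange interpolation gives
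$$
\langle c,s^j\rangle=0\qquad(0\le j\le L-2). \tag{A4}
$$
Let $\mathcal I,\mathcal J$ be sets of nonnegative integers of sizes $d,r$, with $0\in\mathcal I$ and $\max\mathcal I+\max\mathcal J\le L-2$. Set
$$
X=(s^i)_{i\in\mathcal I},\qquad W=(c\circ s^j)_{j\in\mathcal J},\qquad D=\operatorname{col}X,\qquad V=(\operatorname{col}W)^\perp.
$$
By (A4), $\mathbf 1\in D\subset V$. By Lemma A2, any two $K$-dimensional subspaces with intersection $D$ and sum $V$ arise from a regular triple satisfying Assumption 4. At such a triple,
$$
(\Lambda h)_{ji}=\langle c\circ s^{i+j},h\rangle. \tag{A5}
$$
These functionals vanish at $\mathbf 1$, so the rank of $\Lambda$ on $\mathcal H$ is the number of distinct sums $i+j$.

Take $\mathcal I=\{0,\dots,d-1\}$ and $\mathcal J=\{0,d,\dots,(r-1)d\}$. The sums are distinct, and the largest is $dr-1\le L-2$. Hence $\Lambda$ is onto at this triple. By Cramer's rule, bases $X$ and $W$ can be chosen as rational functions of the triple that are valid at this example and outside a proper algebraic subset. Some $dr\times dr$ minor of $\Lambda$ is then a rational function that is nonzero at the example. Thus $\Lambda$ is onto almost everywhere, in either model.

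If $dr<L-1$, the implicit function theorem now gives nonzero solutions of $\Phi(h)=0$ arbitrarily near $0$. Lemma A1 yields (A2) at almost every triple.

**Step 4: a singular triple when $dr=L-1$.** Since $L=d+r+2n$, we have $(d-1)(r-1)=2n\ge2$. Therefore $b=\max\{d,r\}\ge3$ and $b'=\min\{d,r\}\ge2$. In the construction of Step 3, use the sets
$$
\{0,1,\dots,b-1\}\qquad\text{and}\qquad\{0\}\cup\{jb-1:1\le j\le b'-1\}
$$
as $\mathcal I$ and $\mathcal J$, in an order that matches their sizes. Their sums fill $\{0,\dots,L-3\}$. By (A4) and (A5), $\Lambda$ has rank $L-2$, and its kernel in $\mathcal H$ is spanned by $s$. Both sets contain $0$ and $b-1$, so the range of $\Lambda$ is the kernel of the functional
$$
\ell(N)=N_{0,b-1}-N_{b-1,0},
$$
where rows are indexed by $\mathcal J$ and columns by $\mathcal I$. By (A3), the quadratic part of $\ell(\Phi(h))$ takes the value $-\kappa$ at $h=s$, where
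$$
\kappa=\langle c\circ s,\Pi s^b\rangle-\langle c\circ s^b,\Pi s\rangle.
$$
We choose $\mathcal A$ and $\mathcal B$ so that $\kappa\ne0$. There are two cases.

- If $\mathcal I=\{0,\dots,b-1\}$, then $s\in D$. Hence $\kappa=\langle w,\Pi x\rangle$, with $x=s^b$ and $w=c\circ s$.
- If $\mathcal J=\{0,\dots,b-1\}$, then $c\circ s\in V^\perp$. Hence $\kappa=-\langle w,\Pi x\rangle$, with $x=s$ and $w=c\circ s^b$.

In both cases, (A4) gives $x\in V$ and $w\in D^\perp$. The first displayed set omits $b$ and the second omits $1$, so $x\notin D$ and $w\notin V^\perp$.

Since $\dim(V/D)=2n\ge2$, there is a $y\in V$ outside $D+\operatorname{span}\{x\}$ with $\langle w,y\rangle\ne0$. The vectors $x-y$ and $y$ are independent modulo $D$. We can therefore choose complementary $n$-dimensional subspaces $\mathcal A/D$ and $\mathcal B/D$ of $V/D$ with $x-y\in\mathcal A$ and $y\in\mathcal B$. Then $\Pi x-y\in D$, so $\kappa=\pm\langle w,y\rangle\ne0$. Fix a regular triple realizing this choice, as in Lemma A2.

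**Step 5: a second solution near that triple.** Choose $v\in\mathbb R^{r\times d}$ with $\ell(v)=1$. Suppose that $\Phi(h)=\eta v$ for a small $h$ and a real $\eta$. Write $h=\tau s+h'$, with $h'$ in a fixed complement of $s$ in $\mathcal H$. Projecting (A3) onto $\ker\ell$ along $v$ gives $\Lambda h'=O(\|h\|^2)$, and hence $h'=O(\tau^2)$. Applying $\ell$ then gives
$$
\eta=-\kappa\tau^2+O(|\tau|^3).
$$
On a sufficiently small closed ball about $0$, it follows that either $h=0$ or $\kappa\eta<0$. Thus $0$ is the only zero of $\Phi$ in the ball, and $\Phi$ omits the values $\eta v$ with $\kappa\eta>0$. These values come arbitrarily close to $0$, so the Brouwer degree of $\Phi$ on the ball at the value $0$ is zero.

At nearby triples, choose the bases continuously. The corresponding maps $\Phi$ are uniformly close on the ball, so they also have degree zero. Each vanishes at $h=0$. By Step 3, for almost every nearby triple this zero is nondegenerate, and so it contributes $\pm1$ to the degree. There must then be another zero $h\ne0$ in the ball.

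If the ball and the neighborhood are small enough, Lemma A1, applied at the fixed triple, gives (A2) with $t=\mathbf 1+h$. Identification therefore fails on a set of positive measure, in either model. ∎

## A4. Proof of Theorem 3

**Step 1: the compatible populations.** Since $A$ has rank two, any factorization (1) has $\operatorname{col}E=\operatorname{col}A$. By (5), the positive vectors in this plane are the positive multiples of
$$
(1/\alpha_0,\ 1+x,\ x/\alpha_2)^\top,\qquad x>0.
$$
Call $x$ the coordinate of the vector. The columns of $A$ have extreme coordinates $q$ and $p$. Hence $A=EG$ for a nonnegative $G$ exactly when the columns of $E$ have coordinates $P\ge p$ and $Q\le q$. Likewise, the columns of $F$ have coordinates $P'\ge p'$ and $Q'\le q'$. By Lemma 1, all such positive coordinates are feasible, in either pairing, and either confounder level may be labeled $0$.

Put $\theta^*=(\alpha_0/\beta_0,1,\alpha_2/\beta_2)$. The cross product of two independent columns of $A$ is proportional to $(\alpha_0,-1,\alpha_2)$, and similarly for $B$. Thus $\mathrm{DOR}(z,z')=\theta^*_z/\theta^*_{z'}$. At a confounder level with coordinate $x$ in $E$ and $x'$ in $F$, the ratios $\mathrm{COR}/\mathrm{DOR}$ for the contrasts $(2,0)$, $(1,0)$ and $(2,1)$ are
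$$
\mu=\frac{x'}x,\qquad g(\mu,x)=\frac{1+x'}{1+x},\qquad \frac{\mu}{g(\mu,x)}=\frac{1+1/x}{1+1/x'}. \tag{A6}
$$
Call these the three *factors* of the level. Each increases in $x'$ and decreases in $x$, and all are at most $1$ when $\mu\le1$. Assumption 3 says that corresponding factors of the two levels have ratio in $[1/\xi,\xi]$.

**Step 2: properties of $\varphi$ and $\psi$.** For $\mu\ge1$, $g(\mu,x)$ is nondecreasing in $x$ and lies in $[1,\mu]$. For fixed $x$, the functions
$$
g(\mu,x),\qquad \frac{\mu}{g(\mu,x)},\qquad g(\mu,x/\mu)=\frac{\mu(1+x)}{\mu+x},\qquad \frac{\mu}{g(\mu,x/\mu)}=\frac{\mu+x}{1+x}
$$
increase in $\mu$. Hence $\varphi(\mu)$, $\psi(\mu)$, $\mu/\varphi(\mu)$ and $\mu/\psi(\mu)$ all increase in $\mu$.

The ratio $\varphi/\psi$ is continuous, equals $1$ at $\mu=1$, exceeds $1$ for $\mu>1$, and tends to infinity. It need not be monotone. Nevertheless, $\lambda$ exists and equals $1$ when $\xi=1$, and the intermediate value theorem gives
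$$
\varphi(\mu)\le\xi\psi(\mu)\quad\Longrightarrow\quad\mu\le\lambda. \tag{A7}
$$

**Step 3: the pairing $(P,P')$ and $(Q,Q')$.** Denote the factors of these levels by $(s,s_1,s_2)$ and $(t,t_1,t_2)$. We have $P\ge\max\{p,p'/s\}$ and $Q\le\min\{q,q'/t\}$. Therefore
$$
s\ge1\ \Rightarrow\ s_1\ge\varphi(s),\ \ s_2\le \frac s{\varphi(s)};\qquad
t\ge1\ \Rightarrow\ t_1\le\psi(t),\ \ t_2\ge \frac t{\psi(t)}.
$$
By Steps 1 and 2, every $\mu\ge\max\{s,t,1\}$ satisfies
$$
t_1\le\psi(\mu),\qquad s_2\le\mu/\varphi(\mu). \tag{A8}
$$
Take $\mu=\max\{s,t,1\}$. If $\mu=s$, then $\varphi(\mu)/\psi(\mu)\le s_1/t_1\le\xi$. If $\mu=t$, then $\varphi(\mu)/\psi(\mu)\le t_2/s_2\le\xi$. If $\mu=1$, the ratio is $1$. In every case, (A7) gives $s,t\le\lambda$.

Now apply (A8) with $\mu=\lambda$. Together with Assumption 3 and (6), it gives
$$
\max\{s_1,t_1\}\le\xi\psi(\lambda)=\varphi(\lambda),\qquad \max\{s_2,t_2\}\le\frac{\xi\lambda}{\varphi(\lambda)}=\frac{\lambda}{\psi(\lambda)}.
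$$
These are the three upper bounds.

**Step 4: the pairing $(Q,P')$ and $(P,Q')$.** The level $(Q,P')$ has the larger value of each factor, so it suffices to bound its factors. Put $\mu=P'/Q$. If $\mu\le1$, there is nothing to prove. Otherwise,
$$
q'/\mu<p'/\mu\le Q\le q<p.
$$
It follows that
$$
\psi(\mu)=g(\mu,q'/\mu)\le g(\mu,Q)\le g(\mu,p)=\varphi(\mu).
$$
For $x\ge y>0$, we have $g(\mu,x)/g(\mu,y)\le(1+\mu x)/(1+\mu y)\le x/y$. Hence
$$
\frac{\varphi(\mu)}{\psi(\mu)}\le\frac{p\mu}{q'}\le\frac{P'/Q}{Q'/P}\le\xi,
$$
where the last step is Assumption 3 for the contrast $(2,0)$. By (A7), $\mu\le\lambda$. Step 2 then gives $g(\mu,Q)\le\varphi(\lambda)$ and $\mu/g(\mu,Q)\le\lambda/\psi(\lambda)$.

**Step 5: attainment and lower bounds.** Take
$$
P=\max\{p,p'/\lambda\},\qquad Q=\min\{q,q'/\lambda\},\qquad P'=\lambda P,\qquad Q'=\lambda Q,
$$
paired as in Step 3. These coordinates are feasible by Step 1. The factors of the two levels are
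$$
\big(\lambda,\ \varphi(\lambda),\ \lambda/\varphi(\lambda)\big)\qquad\text{and}\qquad\big(\lambda,\ \psi(\lambda),\ \lambda/\psi(\lambda)\big).
$$
Their ratios are $1$, $\xi$ and $1/\xi$, so Assumption 3 holds. Labeling the appropriate level as $0$ attains each upper bound.

Exchanging the two outcomes inverts all odds ratios, preserves the assumptions, and exchanges $(p,q)$ with $(p',q')$. This gives the lower bounds and their attainment. ∎

## A5. Proof of Theorem 4

Define $E,F,G,H$ as in the proof of Lemma 1, using only $u\in\mathcal U_0$. By Assumption 5, the entries of $EG$ and $FH$ are within $\delta$ of those of $A$ and $B$.

Put $\theta_i=\mathrm{COR}_0(i,0)$ for every exposure level $i$, and $\rho_u=F_{0u}/E_{0u}$. Then $F_{iu}=\mathrm{COR}_u(i,0)\rho_uE_{iu}$. Each entry of
$$
B'=\operatorname{diag}(\theta)E\operatorname{diag}(\rho)H
$$
is therefore within a factor $\xi$ of the corresponding entry of $FH$, which is at most $1$. Hence $(EG,B')$ is entrywise within $\delta+\xi-1$ of $(A,B)$.

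On a small ball about $(A^\circ,B^\circ)$, the denominator of $R_z$ is nonzero and $\log R_z$ is Lipschitz. For small $\varepsilon$, both $(A,B)$ and $(EG,B')$ lie in this ball. The latter pair has the form (2), so $R_z(EG,B')=\theta_z$ by Theorem 2. The conclusion follows from the Lipschitz property and the inequality $\xi-1\le2\log\xi$, valid for $0\le\log\xi\le1$. ∎
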